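\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,framed}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bP}{\mathsf{Pr}}
\newcommand{\enc}{\mathsf{Enc}}
\newcommand{\dec}{\mathsf{Dec}}
\newcommand{\pl}{\mathsf{Poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Capacity Theorem for Adversarial Wiretap
Channels over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an adversarial wiretap (AWTP) channel, a computationally unbounded
adversary adaptively reads a fraction $\rho_r$ of a codeword and adds
errors to a fraction $\rho_w$ of it. Wang and Safavi-Naini proved that if
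$\rho_r+\rho_w<1$ and the alphabet may grow with the length, then the
perfect secrecy capacity is $1-\rho_r-\rho_w$ and is achieved by explicit,
efficient codes. Their construction combines capacity achieving list
decoding, subspace evasive sets and algebraic manipulation detection codes.

We give a short, self-contained proof that uses none of these three tools.
The decoder only solves linear systems, and it can fail only if one random
field element is a root of a polynomial chosen independently of it. For
$0<\xi<1-\rho_r-\rho_w$, length $N\ge 12/\xi$ and a prime power $q\ge N$,
the code has perfect secrecy, rate within $\xi$ of capacity, alphabet size
at most $q^{68/\xi^2}$ and error probability at most $q^{-N}$. The matching
upper bound is a counting argument, and holds for every secrecy error
$\epsilon<1$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{iretap} coding, which began with Wyner \cite{W75}, keeps a
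message secret without a shared key by exploiting the limits of the
eavesdropper's view. Ozarow and Wyner \cite{OW84} let the eavesdropper
choose which symbols to see. Wang and Safavi-Naini \cite{WS13} made this
adversary active. In their \emph{adversarial wiretap (AWTP) channel}, Eve
reads a fraction $\rho_r$ of Alice's codeword, and uses what she has read
to add errors to a fraction $\rho_w$ of it before it reaches Bob.

The main theorem of \cite{WS13} says that for $\rho_r+\rho_w<1$, and
alphabets that may grow with the length, the best rate of perfectly secret
and reliable communication is $1-\rho_r-\rho_w$, and that explicit
polynomial time codes achieve it. Secrecy is the easy part, and costs
$\rho_r$ in rate. The difficulty is to pay only $\rho_w$ for the errors,
when unique decoding would charge $2\rho_w$. In \cite{WS13} this is done by
list decoding a folded Reed--Solomon (FRS) code \cite{Gur11}, shortening
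the list with a subspace evasive set \cite{DL12}, and testing the survivors
with an algebraic manipulation detection (AMD) code \cite{CDFPW08}. In this
paper we show that Bob can compute the message directly.

\subsection{Our Results}

\subsubsection{Rate Upper Bound}
For $\rho_r+\rho_w\le 1$, the bound of \cite{WS13} on the
$\epsilon$-secrecy capacity is
\begin{equation}\label{eq_old}
\mathsf{C}^\epsilon\le 1-\rho_r-\rho_w
+2\epsilon\rho_r\Big(1+\log_{|\Sigma|}\frac1\epsilon\Big).
\end{equation}
Theorem~\ref{th_upper} replaces the entropy calculation by a count of the
possible outputs of the decoder. This also removes the last term for every
$\epsilon<1$.

\subsubsection{A Capacity Achieving Code}
Let $0<\xi<1-\rho_r-\rho_w$, let $N\ge12/\xi$, and let $q\ge N$ be a prime
power. Theorem~\ref{th_code} gives a perfectly secure code of length $N$
with rate at least $1-\rho_r-\rho_w-\xi$, alphabet size at most
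$q^{68/\xi^2}$ and error probability at most $q^{-N}$. Once the finite
fields have been constructed, encoding and decoding take time
$\pl(N,1/\xi,\log q)$.

No parameter of \cite[Theorem~2]{WS13} is lost. The alphabet size there is
written $\mathcal{O}(q^{1/\xi^2})$, with a constant in the exponent
suppressed: the folding parameter is $(13/\xi)^2$, and so the size is
$q^{169/\xi^2}$. The error bound proved there is $\ell q^{-N}$ for
$N\ge\ell$, where $\ell$ is a list size bound that is superexponential in
$1/\xi$.

\subsubsection{Outline of the Construction}
The message is a polynomial $m(T)$ over a large field $\K$. Alice draws one
random $z\in\K$ and, for $v\approx 2/\xi$, forms the vector
\[
s=\Big(1,z,\dots,z^{2v+1}\ \Big\|\ m(T)\prod_{i=1}^{v}(T-z^i)\Big).
\]
She sends each entry of $s$ in its own randomly masked Reed--Solomon
codeword. By interpolation, Bob learns $s$ modulo a subspace $V$ of
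dimension at most $v$ that depends only on the error, and is therefore
independent of $z$. The coset $s+V$ may be exponentially large, but Bob
never searches it. Shifting the first block by one place multiplies it by
$z$, so $z$ is the quotient of two linear forms that vanish on $V$. Once
$z$ is known, the second block has $v$ known roots, and these remove the
$v$ dimensions of uncertainty.

\subsection{Related Work}

The usual way to correct errors chosen by an adversary who is ignorant of
the encoded value is to combine list decoding with an AMD code. Guruswami
and Smith \cite{GS16} used it for additive channels, and Cramer \emph{et
al.}\ \cite{CDDFS15} and Cheraghchi \cite{Che19} used it for robust secret
sharing. The shortest route to the theorem that we know along these lines
omits the subspace evasive set from \cite{WS13}. It still needs the FRS
list decoding theorem and the AMD code, and it tests
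$q^{\mathcal{O}(1/\xi)}$ candidates, so the exponent of its running time
grows with $1/\xi$. Recent list decoders for plain Reed--Solomon codes
\cite{BCPZZ26,Jer26} and new subspace evasive sets \cite{BCC26} offer other
components for the same design, but are substantial theorems themselves.
Our proof keeps only the opening interpolation step of a list decoder. It
has no folding, no functional equation to solve and no list size to bound.

List decoding has been avoided before when symbols are very long. Yao
\emph{et al.}\ \cite{YSJL10} reach the corresponding capacity in network
coding by sending a secret hash, one bit at a time, in the ranks of
matrices. Zhang \emph{et al.}\ \cite{ZKBJS15} use a hash for every pair of
links. In both schemes the number of field elements in a symbol grows at
least linearly with $N$, whereas here and in \cite{WS13} it does not depend
on $N$. We share with \cite{YSJL10} the plan of recovering a short key
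first and the message second.

The individual steps of our proof have clear precedents. The masking is
polynomial secret sharing \cite{Sha79}, or coset coding \cite{OW84}, and
the use of secrecy to make the error independent of the encoded vector is
taken from \cite{WS13}. The interpolation is the linear, multivariate form
of the Welch--Berlekamp method \cite{WB86}, used in \cite{Gur11} and
credited there to Vadhan. Interleaved Reed--Solomon codes were decoded from
random errors in \cite{BKY03,CS03}, and Guruswami and Xing \cite{GX13}
showed that under worst case errors their candidate messages lie in a
structured subspace. Lemma~\ref{le_coset} is a variant of that fact.
Lemma~\ref{le_rank} is due to Gabizon and Raz \cite{GR08}, and evaluations
are used to cut down a subspace of candidates in \cite{GW13,GK16}. Reading
the ratio of a geometric progression from its shift is the idea behind
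Prony's method and ESPRIT \cite{RK89}. Our contribution is the encoding $s$
above, which lets these elementary steps do the work of all three building
blocks of \cite{WS13}.

For the upper bound we use the standard attack with disjoint read and write
sets \cite{YSJL10,WS13}. A converse that holds whenever the secrecy and
decoding errors sum to less than one was proved for degraded wiretap
channels by Hayashi, Tyagi and Watanabe \cite{HTW14}. Our count is an
elementary argument of that type.

\vspace{1.5mm}
\noindent\emph{Organization:} Sections~\ref{sec_pre} and~\ref{sec_model}
fix the notation and the model. We prove the upper bound in
Section~\ref{sec_bound}, construct the code in Section~\ref{sec_code}, and
close with remarks in Section~\ref{sec_end}.

\section{Preliminaries}\label{sec_pre}

We write $[N]=\{1,\dots,N\}$, $x_S$ for the restriction of a vector $x$ to
the coordinates in $S$, and $\ip{x}{y}=\sum_j x_jy_j$. The space of
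polynomials of degree less than $k$ over a field $\K$ is $\K[T]_{<k}$, and
we identify its elements with their coefficient vectors in $\K^k$.

\begin{lemma}[\cite{GR08}]\label{le_rank}
Let $W\subseteq\K[T]_{<u}$ be a subspace of dimension at most $v$. For all
but at most $v^2u$ elements $z\in\K$, no nonzero polynomial in $W$ vanishes
at all of $z,z^2,\dots,z^v$.
\end{lemma}

\begin{IEEEproof}
Assume $W\neq0$, take a basis $p_1,\dots,p_w$ with strictly increasing
degrees, and put
\[
\Delta(Z)=\det\big(p_j(Z^i)\big)_{i,j\in[w]}.
\]
The term of a permutation $\sigma$ has degree $\sum_j\sigma(j)\deg p_j$.
Exchanging an inverted pair strictly increases this sum, so only the
identity attains the maximum. Thus $\Delta\ne0$ and $\deg\Delta\le v^2u$.
If a nonzero combination of the $p_j$ vanishes at $z,\dots,z^w$, then
$\Delta(z)=0$.
\end{IEEEproof}

The only result that we quote without proof is needed just to set up the
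fields: an irreducible polynomial of degree $n$ over a finite field $\F$ of
characteristic $p$ can be found deterministically in time
$\pl(n,p,\log|\F|)$ \cite{Sho90}.

\section{Model and Definitions}\label{sec_model}

We follow \cite{WS13}. The alphabet $\Sigma$ is a finite abelian group with
at least two elements. For length $N$, put
\[
r=\lfloor\rho_rN\rfloor,\qquad t=\lfloor\rho_wN\rfloor .
\]

\begin{definition}
In the \emph{$(\rho_r,\rho_w)$-AWTP channel}, Alice sends $c\in\Sigma^N$.
Eve adaptively reads the symbols in a set $S_r$ of at most $r$ positions,
and chooses an error $e\in\Sigma^N$ supported on a set $S_w$ of at most $t$
positions. Bob receives $y=c+e$. Eve's \emph{view} is the sequence of
symbols of $c$ that she reads.
\end{definition}

Eve may interleave her reads and writes. Once her coins are fixed, each
position that she reads is determined by the symbols read earlier, and $e$
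is determined by her view. We may assume that she reads exactly $r$
distinct positions.

\begin{definition}
An \emph{$(\epsilon,\delta)$-AWTP code} is a randomized encoder
$\enc:\cM\to\Sigma^N$ and a deterministic decoder $\dec:\Sigma^N\to\cM$
such that the following hold for every strategy of Eve.
\begin{itemize}
\item \textbf{Secrecy:} For each value of Eve's coins, her views for any
two messages have statistical distance at most $\epsilon$.
\item \textbf{Reliability:} For each sent message $m$,
$\bP[\dec(y)\ne m]\le\delta$.
\end{itemize}
The \emph{rate} of the code is $\frac1N\log_{|\Sigma|}|\cM|$. The code is
\emph{perfectly secure} if $\epsilon=0$.
\end{definition}

\begin{definition}
The \emph{$\epsilon$-secrecy capacity} $\mathsf{C}^\epsilon$ is the
supremum of the numbers $R$ for which there are
$(\epsilon,o(1))$-AWTP codes of rate at least $R-o(1)$ as $N\to\infty$. The
alphabet may depend on $N$.
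\end{definition}

\section{A Bound on the Rate of AWTP Codes}\label{sec_bound}

\begin{theorem}\label{th_upper}
Let $\rho_r+\rho_w\le1$. Every $(\epsilon,\delta)$-AWTP code of length $N$
for the $(\rho_r,\rho_w)$-AWTP channel satisfies
\begin{equation}\label{eq_count}
(1-\epsilon-\delta)\,|\cM|\le|\Sigma|^{N-r-t}.
\end{equation}
Hence $\mathsf{C}^\epsilon\le1-\rho_r-\rho_w$ for every $\epsilon<1$.
\end{theorem}

\begin{IEEEproof}
Let $A$ be the first $r$ positions and $B$ the next $t$. For
$\alpha\in\Sigma^r$ and $\beta\in\Sigma^t$, the set
\[
\cL(\alpha,\beta)=\{\dec(\alpha,\beta,\gamma):\gamma\in\Sigma^{N-r-t}\}
\]
has at most $|\Sigma|^{N-r-t}$ elements. If Eve adds uniform noise on $B$,
then $y_B$ is a uniform vector $U$, independent of the codeword, and Bob's
output lies in $\cL(c_A,U)$. Reliability gives, for every $m$,
\[
\bP[m\in\cL(\enc(m)_A,U)]\ge1-\delta .
\]
Fix a message $m_0$. Secrecy against an Eve who reads $A$ now gives
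\[
\bP[m\in\cL(\enc(m_0)_A,U)]\ge1-\delta-\epsilon .
\]
The sum of the left side over all $m$ is the expected size of
$\cL(\enc(m_0)_A,U)$, which proves \eqref{eq_count}. For fixed $\epsilon<1$
and $\delta=o(1)$, taking logarithms bounds the rate by
$1-\rho_r-\rho_w+\mathcal{O}(1/N)$.
\end{IEEEproof}

The remaining case $\epsilon=1$ of \eqref{eq_old} also follows: every code
is perfectly secure against an Eve who reads nothing, so
$\mathsf{C}^1\le1-\rho_w$. If $\rho_r+\rho_w>1$, lowering $\rho_r$ to
$1-\rho_w$ shows that $\mathsf{C}^\epsilon=0$ for $\epsilon<1$.

\subsection{Restricted AWTP Channels}

A channel with $\rho_r=\rho_w$ is \emph{restricted} if Eve must take
$S_r=S_w$. This is the setting of 1-round secure message transmission with
the same alphabet on all wires \cite{WS13}. The proof above uses two
separate adversaries, and both are allowed here: one controls $B$ and
ignores what she reads, and the other controls $A$ and adds zero. So for
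$\rho_r=\rho_w\le1/2$, inequality \eqref{eq_count} holds for restricted
channels too.

\section{AWTP Code Construction}\label{sec_code}

Write $g=1-\rho_r-\rho_w$, and let $0<\xi<g$ and $N\ge12/\xi$. The code has
the following parameters.

\begin{enumerate}
\item \emph{Degrees.} Put $d=\lfloor\xi N/2\rfloor$ and $n=N-r-t-d$. Then
\begin{equation}\label{eq_n}
n\ge(g-\xi/2)N>gN/2>d\ge6 .
\end{equation}

\item \emph{Dimensions.} Put $v=\lfloor2/\xi\rfloor$,
$u=\lceil16g/\xi^2\rceil$ and $k=u-3v-2$. Since $3v+2\le8/\xi<u$, we have
$k\ge1$.

\item \emph{Fields.} Let $\F$ be a finite field containing distinct points
$a_1,\dots,a_N$. Let $P\in\F[X]$ be irreducible of degree $n$, so that
$P(a_i)\neq0$ for all $i$. Put $\K=\F[X]/(P)$, and represent the elements
of $\K$ by polynomials in $\F[X]_{<n}$.
\end{enumerate}

The message space is $\cM=\K[T]_{<k}$ and the alphabet is $\Sigma=\F^u$. A
vector in $\K^u$ consists of a \emph{head} of $2v+2$ entries, followed by a
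\emph{tail} of $k+v$ entries that we read as a polynomial in
$\K[T]_{<k+v}$. For $z\in\K$, let
\[
G_z(T)=(T-z)(T-z^2)\cdots(T-z^v).
\]

\begin{framed}
\noindent\textbf{Encoding} of $m\in\cM$:
\begin{enumerate}
\item Draw $z\in\K$ uniformly, and set
\[
s=(1,z,\dots,z^{2v+1}\,\|\,G_z\,m)\in\K^u .
\]
\item Draw $\mu_1,\dots,\mu_u\in\F[X]_{<r}$ uniformly and independently,
and set $f_j=s_j+P\mu_j\in\F[X]$. Send
\[
c_i=(f_1(a_i),\dots,f_u(a_i)),\qquad i\in[N].
\]
\end{enumerate}

\medskip
\noindent\textbf{Decoding} of $y\in\Sigma^N$:
\begin{enumerate}
\item Compute the $\F$-space $\Lambda$ of all
$\lambda\in(\F[X]_{<d+1})^u$ for which some $Q_\lambda\in\F[X]_{<N-t}$
satisfies
\[
\ip{\lambda(a_i)}{y_i}=Q_\lambda(a_i)\quad\text{for all }i\in[N].
\]
Compute the set $\cH$ of all $x\in\K^u$ with
\[
\ip{\lambda}{x}=Q_\lambda\bmod P\quad\text{for all }\lambda\in\Lambda,
\]
and the solution space $V\subseteq\K^u$ of the corresponding homogeneous
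system.

\item Find the monic polynomial $h=\sum_{j=0}^{2v}h_jT^j\in\K[T]$ of least
degree for which both forms
\[
L_0(x)=\sum_{j=0}^{2v}h_jx_{j+1},\quad
L_1(x)=\sum_{j=0}^{2v}h_jx_{j+2}
\]
vanish on $V$. Take any $x\in\cH$ and set $z'=L_1(x)/L_0(x)$.

\item Output an $m'\in\cM$ such that $G_{z'}\,m'$ is the tail of a vector
in $\cH$.
\end{enumerate}
If a step cannot be carried out, output $0$.
\end{framed}

We prove secrecy first, then analyze the three decoding steps, and finally
compute the rate.

\begin{lemma}[Secrecy]\label{le_secrecy}
The code is perfectly secure. Moreover, for every message, Eve's error $e$
is independent of $z$.
\end{lemma}

\begin{IEEEproof}
Fix $s$ and Eve's coins. The values of the $\mu_j$ at any $r$ distinct
points are uniform and independent, and $P(a_i)\ne0$. Hence $c_S$ is
uniform for every fixed set $S$ of $r$ positions. A candidate view
$(b_1,\dots,b_r)\in\Sigma^r$ determines the positions $i_1,\dots,i_r$ that
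Eve would read, and it occurs exactly when $c_{i_l}=b_l$ for all $l$. Its
probability is therefore $|\Sigma|^{-r}$, whatever $s$ is. So the joint
distribution of her coins and view, which determine $e$, does not depend on
$(m,z)$.
\end{IEEEproof}

\begin{lemma}[Interpolation]\label{le_coset}
Let $y=c+e$, where $e$ has at most $t$ nonzero symbols. Then $\cH=s+V$, the
space $V$ depends only on $e$, and $\dim_\K V\le v$.
\end{lemma}

\begin{IEEEproof}
Write $f=(f_1,\dots,f_u)$. For every $\lambda\in(\F[X]_{<d+1})^u$, the
polynomial $\ip{\lambda}{f}$ has degree less than $d+n+r=N-t$, and
\begin{equation}\label{eq_split}
\ip{\lambda(a_i)}{y_i}=\ip{\lambda}{f}(a_i)+\ip{\lambda(a_i)}{e_i}.
\end{equation}
If $\lambda\in\Lambda$, then $Q_\lambda$ agrees with $\ip{\lambda}{f}$ at
the $N-t$ or more points where $e_i=0$. Hence $Q_\lambda=\ip{\lambda}{f}$.
Reducing modulo $P$ shows that $s\in\cH$, and so $\cH=s+V$. It also follows
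from \eqref{eq_split} that
\begin{equation}\label{eq_ann}
\ip{\lambda(a_i)}{e_i}=0\quad\text{for all }i\in[N].
\end{equation}
Conversely, \eqref{eq_ann} and \eqref{eq_split} imply $\lambda\in\Lambda$.
Thus $\Lambda$ is defined by \eqref{eq_ann}, which involves only $e$ and
has at most $t$ nontrivial equations over $\F$. In particular $V$ depends
only on $e$.

Choose a set $J$ of $\dim_\K V$ coordinates such that $V$ projects onto
$\K^J$. A vector $\lambda\in\Lambda$ that is supported on $J$ is orthogonal
to all of $\K^J$. So it is zero modulo $P$, and hence zero, because $d<n$.
The $|J|(d+1)$ coefficients of a vector supported on $J$ are therefore
forced to vanish by at most $t$ linear equations. This gives
$|J|\le t/(d+1)<2/\xi$, and so $|J|\le v$.
\end{IEEEproof}

\begin{lemma}[Reliability]\label{le_reliability}
For every message and every strategy of Eve, the decoder errs with
probability at most $u^3/|\K|$.
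\end{lemma}

\begin{IEEEproof}
Fix $m$ and condition on $e$. This fixes $V$ by Lemma~\ref{le_coset}, and
leaves $z$ uniform by Lemma~\ref{le_secrecy}.

Step 2 imposes $2\dim V\le2v$ homogeneous linear equations on the $2v+1$
coefficients of $h$, so there is a nonzero solution. The monic solution of
least degree is unique, since the difference of two would have smaller
degree. Thus $h$ is fixed by $V$. For every $x\in\cH=s+V$,
\[
L_0(x)=L_0(s)=h(z),\qquad L_1(x)=L_1(s)=z\,h(z).
\]
So $z'=z$, unless $z$ is one of the at most $2v$ roots of $h$.

Suppose that $z'=z$. Then $m$ is a solution in Step 3. Let $W$ be the space
of tails of vectors in $V$. Any other solution $m'$ gives a nonzero
polynomial $G_z\cdot(m'-m)\in W$ that vanishes at $z,\dots,z^v$. By
Lemma~\ref{le_rank}, this is possible for at most $v^2u$ values of $z$. In
all, at most $2v+v^2u\le u^3$ values of $z$ lead to an error.
\end{IEEEproof}

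\subsection{Secrecy Capacity}

\begin{theorem}\label{th_code}
Let $0<\xi<1-\rho_r-\rho_w$, let $N\ge12/\xi$, and let $q\ge N$ be a prime
power. There is an explicit $(0,\delta)$-AWTP code of length $N$ for the
$(\rho_r,\rho_w)$-AWTP channel, with rate at least $1-\rho_r-\rho_w-\xi$
and
\[
|\Sigma|\le q^{68/\xi^2},\qquad\delta\le q^{-N}.
\]
Its fields can be constructed deterministically in time
$\pl(N,1/\xi,p,\log q)$, where $p$ is the characteristic of $\F_q$.
Encoding and decoding then take time $\pl(N,1/\xi,\log q)$.

Consequently, if $\rho_r+\rho_w<1$, then
\[
\mathsf{C}^\epsilon=1-\rho_r-\rho_w\quad\text{for all }0\le\epsilon<1,
\]
and this capacity is achieved by a perfectly secure, polynomial time code
family.
\end{theorem}

\begin{IEEEproof}
Use the code above with $\F=\F_{q^b}$, where $b=\lceil3/g\rceil\le4/g$. It
is perfectly secure by Lemma~\ref{le_secrecy}.

\emph{Rate.} We have $(3v+2)/u\le\xi/(2g)$. With \eqref{eq_n}, the rate is
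\[
\frac ku\cdot\frac nN\ge\Big(1-\frac{\xi}{2g}\Big)\Big(g-\frac\xi2\Big)
\ge g-\xi .
\]

\emph{Alphabet.} Since $g/\xi^2>1$, we have $u\le17g/\xi^2$. Hence
$|\Sigma|=q^{bu}\le q^{68/\xi^2}$.

\emph{Error.} By \eqref{eq_n}, $|\K|=q^{bn}\ge q^{3N/2}$. Also
$u\le17/\xi^2\le N^2\le q^2$ and $N\ge12$. Lemma~\ref{le_reliability} gives
$\delta\le q^{6-3N/2}\le q^{-N}$.

\emph{Time.} The fields are constructed by the algorithm of \cite{Sho90}.
Encoding is polynomial arithmetic. In Step 1, the pairs
$(\lambda,Q_\lambda)$ are the solutions of $N$ linear equations over $\F$
in at most $u(d+1)+N$ unknowns, and a basis of the solutions suffices to
define $\cH$ and $V$. The rest of the decoder is Gaussian elimination over
$\K$ in $\mathcal{O}(u)$ unknowns, and one division. In particular Step 3
is linear in $m'$, because $z'$ is known.

\emph{Capacity.} For large $N$, take $\xi=N^{-1/2}$ and let $q$ be the
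least power of two with $q\ge N$. These codes are constructed and run in
time $\pl(N)$, and have rate at least $g-o(1)$ and error $o(1)$. So
$\mathsf{C}^\epsilon\ge\mathsf{C}^0\ge g$. Theorem~\ref{th_upper} gives the
reverse inequality.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec_end}

We proved the capacity theorem for AWTP channels over large alphabets,
including efficient encoding and decoding, by counting dimensions and roots
of polynomials. Secrecy forces Eve to fix the subspace $V$ without knowing
$z$. The encoding therefore has to evade only that one subspace, and only
with high probability, while a subspace evasive set must handle all
subspaces of the given dimension at once.

Wang and Safavi-Naini asked for capacity achieving codes when $\epsilon>0$.
Theorem~\ref{th_upper} shows that for $\epsilon<1$ perfectly secure codes,
including theirs, already have this property. Like their construction, ours
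needs at least $N$ evaluation points, and it gives no code family over a
fixed alphabet.

\end{document}
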